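\documentclass[a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath,bm,framed,cite}
\usepackage[top=25truemm,bottom=25truemm,left=20truemm,right=20truemm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{A short proof of the adapting-path theorem for positively correlated zero-determinant strategies with discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In a repeated game, one player can shape what the other learns.
A positively correlated zero-determinant (pcZD) strategy does so by making the two payoffs rise and fall together.
Miyagawa, Mamiya and Ichinose proved that a memory-1 opponent of such a strategy, once it can no longer improve its payoff, cooperates in every round.
Their theorem concerns the discounted prisoner's dilemma with $2P<T+S<2R$, and their proof factorizes determinants and inspects more than a hundred corner values.
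Here, we give a short, self-contained proof without determinants or tables.
We write the opponent's payoff as a constant minus a weighted frequency of its own defections.
This identifies the end of every adapting path, assuming only $T+S<2R$, when the size of a step is unrestricted.
For $2P<T+S<2R$, one linear relation and two one-line estimates give the same conclusion for an opponent confined to arbitrarily small steps.
In the latter range we also deduce that projected gradient ascent reaches cooperation in finitely many steps, for every positive learning rate.

\section*{Keywords}
Prisoner's dilemma, discounting, zero-determinant strategies, adapting path, Bellman equation

\section{Introduction}
Individuals who would all gain from cooperating are often tempted to take advantage of each other.
The prisoner's dilemma is the standard model of this conflict.
If it is played once, each player does best by defecting.
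If it is repeated, a defection can be answered later, and a self-interested player may find that cooperation pays.

Press and Dyson \cite{PD} showed that, in the repeated game, a single player can force the two payoffs to lie on a line.
The strategies that do so are called zero-determinant (ZD) strategies.
Akin \cite{Akin} explained the linear relation by an elementary identity, and the theory was later extended to discounted payoffs \cite{HTS,IM}.
When the line has positive slope, the strategy is called positively correlated (pcZD) \cite{CZ}.
Extortionate and generous strategies are of this kind.

On the basis of simulations, Press and Dyson expected that an opponent who gradually improves its payoff against an extortioner is driven to full cooperation.
Chen and Zinger \cite{CZ} proved this for pcZD strategies in undiscounted games whose payoffs satisfy $2P<T+S<2R$.
Miyagawa, Mamiya and Ichinose \cite{MMI} proved the corresponding theorem with discounting, where the first move also matters.
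Mirani and McAvoy \cite{MM} studied the undiscounted game outside this range.
They note that cooperation remains a best response whenever $T+S<2R$, and they show that a learner can nevertheless be trapped at a local optimum when $T+S<2P$.
The difficulty therefore lies in excluding such traps.

The only proof of the discounted theorem known to us is the original one.
It follows the method of \cite{CZ}: five partial derivatives are factorized through a determinant identity, 136 corner values of the factors are tabulated, and 32 corner strategies are classified.
In this study, we replace these calculations with a short argument.
Its main step shows that the opponent is never indifferent between its two actions after the first round.
By continuity, the preferred action can then be read off at a single strategy.
We keep the overall plan of \cite{MMI}, which treats the first move last.
We also use two known tools, Akin's identity in its discounted form \cite{Akin,HTS} and the policy gradient formula \cite{SMSM}.
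Each is derived below in a line or two, so the proof does not depend on any cited result.

\section{Model}
We work in the setting of \cite{MMI}.
In each round $t=0,1,2,\dots$, players $X$ and $Y$ choose cooperation (C) or defection (D).
We number the outcomes CC, CD, DC, DD by $i=1,2,3,4$, writing the action of $X$ first.
With the normalization $(R,P)=(1,0)$, the payoff vectors are $\bm S_X=(1,S,T,0)^\top$ and $\bm S_Y=(1,T,S,0)^\top$, where
\begin{align}
S<0,\qquad T>1,\qquad \theta\equiv T+S<2. \label{eq:PD}
\end{align}
The vectors $\bm a=(1,1,0,0)^\top$ and $\bm b=(1,0,1,0)^\top$ indicate cooperation by $X$ and by $Y$, and $\bm 1=(1,1,1,1)^\top$.

The players use memory-1 strategies $\bm p=(p_0;p_1,p_2,p_3,p_4)$ and $\bm q=(q_0;q_1,q_2,q_3,q_4)$ in $[0,1]^5$.
They cooperate with probabilities $p_0$ and $q_0$ in round $0$.
After outcome $i$, they cooperate with probabilities $p_i$ and $r_i$, where
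\[
(r_1,r_2,r_3,r_4)\equiv(q_1,q_3,q_2,q_4).
\]
The two middle entries are exchanged because $\bm q$ is indexed from the viewpoint of $Y$.

Let $\bm\pi(x,y)=\bigl(xy,\ x(1-y),\ (1-x)y,\ (1-x)(1-y)\bigr)$.
The outcomes form a Markov chain with initial distribution $\bm\pi(p_0,q_0)$, whose transition matrix $M$ has $i$th row $\bm\pi(p_i,r_i)$.
For a discount factor $\delta\in(0,1)$, the mean distribution is
\begin{align}
\bm v=(1-\delta)\sum_{t\ge0}\delta^t\bm\pi(p_0,q_0)M^t=(1-\delta)\bm\pi(p_0,q_0)(I-\delta M)^{-1}, \label{eq:v}
\end{align}
and the payoffs are $s_X=\bm v\bm S_X$ and $s_Y=\bm v\bm S_Y$.
The series converges because $M$ is stochastic.
Thus $I-\delta M$ is invertible, and its inverse is a smooth function of $\bm q$ on the closed cube.
We call outcome $i$ \emph{visited} if $v_i>0$, that is, if it has positive probability in some round.

Write $\bar{\bm p}=(p_1,p_2,p_3,p_4)^\top$.
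The strategy $\bm p$ is \emph{pcZD} if there are real numbers $\phi$, $\kappa$ and $\chi\ge1$ such that
\begin{align}
\delta\bar{\bm p}+(1-\delta)p_0\bm 1-\bm a=\phi\bigl[(\bm S_X-\kappa\bm 1)-\chi(\bm S_Y-\kappa\bm 1)\bigr]. \label{eq:ZD}
\end{align}
This is the vector form of Eqs.~(20)--(23) of \cite{MMI}.
Subtracting the second component from the third gives $1-\delta p_2+\delta p_3=\phi(1+\chi)(T-S)$, so $\phi>0$.
Similarly, $\delta(p_1-p_2)=\phi[1-S+\chi(T-1)]$ and $\delta(p_3-p_4)=\phi(T-\chi S)$, so
\begin{align}
p_1>p_2,\qquad p_3>p_4. \label{eq:order}
\end{align}
Multiplying $\bm v(I-\delta M)=(1-\delta)\bm\pi(p_0,q_0)$ by $\bm a$ gives Akin's identity $\bm v(\bm a-\delta\bar{\bm p})=(1-\delta)p_0$.
With Eq.~\eqref{eq:ZD}, it yields the usual relation
\begin{align}
s_X-\kappa=\chi(s_Y-\kappa)\qquad\text{for every }\bm q. \label{eq:line}
\end{align}

\section{Result}
Player $X$ keeps a fixed pcZD strategy, while $Y$ revises $\bm q$ in order to raise $s_Y$.

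\begin{framed}
\begin{definition}[\cite{MMI}]\label{def:path}
An adapting path is a finite sequence $\bm q^0,\dots,\bm q^N$ in $[0,1]^5$ along which $s_Y$ strictly increases, and which cannot be continued to a longer sequence with this property.
\end{definition}
\end{framed}

This definition allows steps of any size.
The proof in \cite{MMI}, however, works with partial derivatives, and so also addresses a player who can make only small changes.
We prove the theorem in both senses.

\begin{framed}
\begin{theorem}\label{thm:main}
Assume Eq.~\eqref{eq:PD} and $0<\delta<1$, and let $\bm p$ be a pcZD strategy.
Consider the condition
\begin{align}
\begin{cases}
(q_0,q_1,q_2)=(1,1,1) & \text{if } p_0<1 \text{ or } p_1<1,\\
(q_0,q_1)=(1,1) & \text{if } p_0=p_1=1,
\end{cases}\tag{T}
\end{align}
under which $Y$ cooperates in every round.
\begin{enumerate}
\item[(a)] The maximizers of $s_Y$ on $[0,1]^5$ are exactly the strategies satisfying {\rm(T)}.
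Every adapting path, from any initial strategy, ends at one of them.
\item[(b)] Assume also that $T+S>0$.
If $\bm q$ does not satisfy {\rm(T)}, then $q_j<1$ and $\partial s_Y/\partial q_j>0$ for some $j\in\{0,1,2,3,4\}$.
\end{enumerate}
\end{theorem}
\end{framed}

For $T+S>0$, part (a) contains Theorem~1 of \cite{MMI}.
The lower bound $\delta>\delta_c$ imposed there concerns the existence of pcZD strategies and is not needed in our proof.
Part (b) shows that a path which cannot be continued still ends in (T) if $Y$ must take small steps, change one coordinate at a time, or move continuously.

The proof has three steps.
First, we express $s_Y$ through a loss that $Y$ incurs whenever it defects.
Second, we describe the strategies that never defect after round $0$.
These two steps give (a).
Third, we show that when $T+S>0$, it always pays to cooperate more after a visited outcome.
This gives (b).

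\section{Proof}
First, we define the loss of $Y$ by
\[
L=\bm v\bm c=(2-\theta)v_2+v_4,\qquad \bm c=(0,\ 2-\theta,\ 0,\ 1)^\top .
\]
Comparing the four components shows that $(1-S)\bm S_X+(T-1)\bm S_Y=(T-S)(\bm 1-\bm c)$.
We multiply this identity by $\bm v$ and eliminate $s_X$ with Eq.~\eqref{eq:line}.
Since $\theta<2$, this proves the first lemma.

\begin{framed}
\begin{lemma}\label{lem:loss}
For every $\bm q$, we have $s_Y=s^*-KL$, where $s^*$ does not depend on $\bm q$ and
\[
K=\frac{T-S}{\chi(1-S)+T-1}>0 .
\]
Moreover, $L\ge0$, with equality if and only if $Y$ almost surely never defects.
\end{lemma}
\end{framed}

Second, adapting a term of \cite{MMI}, we call $\bm q$ a \emph{relay point} if $r_i=1$ for every visited outcome $i$.
At a relay point, the outcome of round $1$ is CC or DC.
If DC is visited, it is followed by CC with probability $p_3$, which is positive by Eq.~\eqref{eq:order}.
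Hence CC is visited.
If $p_1<1$, then CC is followed by DC with positive probability.
If $p_0<1$, then DC or DD is visited in round $0$, and a visited DD is followed by DC with probability $1-p_4>0$.
Hence DC is visited unless $p_0=p_1=1$.
Because $r_1=q_1$ and $r_3=q_2$, every relay point satisfies
\begin{align}
q_1=1,\quad\text{and}\quad q_2=1\ \text{ unless }\ p_0=p_1=1. \tag{R}
\end{align}

Condition (T) is (R) together with $q_0=1$.
Under (T), player $Y$ never defects: either it follows each of its own C's with another C, or the play stays at CC.
Thus $L=0$.
At $q_0=0$, on the other hand, round $0$ alone contributes at least $m\equiv(1-\delta)\min(1,2-\theta)$ to $L$.
Since $L$ is affine in $q_0$ by Eq.~\eqref{eq:v}, we have proved the second lemma.

\begin{framed}
\begin{lemma}\label{lem:relay}
At a relay point, {\rm CC} is visited, {\rm DC} is visited unless $p_0=p_1=1$, and {\rm(R)} holds.
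At every $\bm q$ satisfying {\rm(R)}, we have $\partial s_Y/\partial q_0\ge Km>0$.
At every $\bm q$ satisfying {\rm(T)}, we have $L=0$.
\end{lemma}
\end{framed}

\noindent\textbf{Proof of Theorem~\ref{thm:main}(a).}
By the two lemmas, the strategies satisfying (T) attain the maximum $s^*$.
Conversely, a maximizer has $L=0$, so $Y$ never defects.
It is therefore a relay point with $q_0=1$, and satisfies (T).
The last point of an adapting path is a maximizer, since otherwise $(1;1,1,1,1)$ could be appended. \hfill$\square$

\vskip 1em
Third, we determine the signs of the other four derivatives.
Put
\[
\bm w=(I-\delta M)^{-1}\bm c,\qquad W(x,y)=\bm\pi(x,y)\bm w,\qquad g(x)=W(x,0)-W(x,1).
\]
Thus $g(x)$ is the present and future loss that $Y$ avoids by playing C instead of D in a round in which $X$ cooperates with probability $x$.
Only the $k$th row of $M$ contains $r_k$, so differentiating the inverse in Eq.~\eqref{eq:v} gives
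\begin{align}
\frac{\partial s_Y}{\partial r_k}=-K\delta\,\bm v\frac{\partial M}{\partial r_k}\bm w=K\delta\,v_k\,g(p_k)\qquad(k=1,2,3,4). \label{eq:grad}
\end{align}

We claim that $g(p_k)>0$ for all $\bm q$ and all $k\in\{1,2,3,4\}$ when $0<\theta<2$.
At $\bm q=(1;1,1,1,1)$ we have $M\bm c=\bm 0$, so $\bm w=\bm c$ and $g(p_k)=(2-\theta)p_k+1-p_k>0$.
The cube is connected and $g(p_k)$ is continuous in $\bm q$.
It therefore suffices to show that $g(p_k)$ never vanishes.

Suppose that $g(\xi)=0$ at some $\bm q$, where $\xi=p_k$.
Since $W(x,y)=W(x,0)-y\,g(x)$, and both $W(x,0)$ and $g(x)$ are affine in $x$, there are constants $\alpha,\beta,\gamma$ with
\[
W(x,y)=\alpha+\beta x+\gamma\,y(x-\xi).
\]
The Bellman equation $\bm c=\bm w-\delta M\bm w$ says that $c_i=W(a_i,b_i)-\delta W(p_i,r_i)$, that is,
\begin{align}
c_i=(1-\delta)\alpha+\beta(a_i-\delta p_i)+\gamma\bigl[b_i(a_i-\xi)-\delta r_i(p_i-\xi)\bigr]\qquad(i=1,2,3,4). \label{eq:bellman}
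\end{align}
Here $\gamma\ne0$.
Otherwise $0=c_1-c_3=\beta(1-\delta p_1+\delta p_3)$ would force $\beta=0$, and $\bm c$ would be constant.

We now add the four equations \eqref{eq:bellman} with the weights
\[
\bm\mu=(\theta,\,-1,\,-1,\,2-\theta).
\]
This vector annihilates $\bm 1$, $\bm S_X$, $\bm S_Y$ and $\bm c$.
By Eq.~\eqref{eq:ZD}, it also annihilates $\bm a-\delta\bar{\bm p}$.
Only the term with $\gamma$ survives, and dividing by $\gamma$ leaves
\begin{align}
F\equiv\theta(1-\xi)+\xi-\sum_{i=1}^4 r_ie_i=0, \label{eq:F1}
\end{align}
where $e_i=\delta\mu_i(p_i-\xi)$, or explicitly
\[
e_1=\delta\theta(p_1-\xi),\quad e_2=\delta(\xi-p_2),\quad e_3=\delta(\xi-p_3),\quad e_4=\delta(2-\theta)(p_4-\xi).
\]
Because $\sum_ie_i=\delta\bm\mu\bar{\bm p}=\bm\mu\bm a=\theta-1$, we can also write
\begin{align}
F=(2-\theta)\xi+(1-\xi)+\sum_{i=1}^4(1-r_i)e_i. \label{eq:F2}
\end{align}
Using Eq.~\eqref{eq:order} and $0<\theta<2$, we reach a contradiction for each value of $k$.
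\begin{itemize}
\item If $\xi\in\{p_3,p_4\}$, then $e_3,e_4\le0$, $e_1\le\delta\theta(1-\xi)$ and $e_2\le\delta\xi$.
Equation~\eqref{eq:F1} gives
\[
F\ge(1-\delta)\bigl[\theta(1-\xi)+\xi\bigr]>0 .
\]
\item If $\xi\in\{p_1,p_2\}$, then $e_1,e_2\ge0$, $e_4\ge-\delta(2-\theta)\xi$ and $e_3\ge-\delta(1-\xi)$.
Equation~\eqref{eq:F2} gives
\[
F\ge(1-\delta)\bigl[(2-\theta)\xi+(1-\xi)\bigr]>0 .
\]
\end{itemize}
This proves the claim, and Eq.~\eqref{eq:grad} yields the third lemma.

\begin{framed}
\begin{lemma}\label{lem:sign}
Let $0<T+S<2$.
For every $\bm q\in[0,1]^5$ and $k\in\{1,2,3,4\}$, we have $\partial s_Y/\partial r_k\ge0$.
The inequality is strict if and only if outcome $k$ is visited.
\end{lemma}
\end{framed}

\noindent\textbf{Proof of Theorem~\ref{thm:main}(b).}
Suppose that $q_j=1$ for every $j$ with $\partial s_Y/\partial q_j>0$.
By Lemma~\ref{lem:sign}, $\bm q$ is a relay point.
By Lemma~\ref{lem:relay}, it satisfies (R) and has $\partial s_Y/\partial q_0>0$.
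Hence $q_0=1$, and (T) holds. \hfill$\square$

\section{Numerical examples}
This section is not needed for Theorem~\ref{thm:main}, and all values in it are exact.

The first simulation in \cite{MMI} uses $(T,S)=(1.5,-0.5)$, $\delta=0.99$ and $\bm p=(0;0.75,0.25,0.5,0)$.
Equation~\eqref{eq:ZD} holds with $\kappa=0$, $\chi=705/293$ and $\phi=293/1600$, and Lemma~\ref{lem:loss} becomes $s_Y=\frac{293}{602}(v_1+v_3)$.
In this case the payoff of $Y$ is proportional to its discounted frequency of cooperation.

The simulations in \cite{MMI} are based on projected gradient ascent with learning rate $\nu>0$,
\begin{align}
q_j^{n+1}=\max\Bigl\{0,\ \min\Bigl\{1,\ q_j^n+\nu\frac{\partial s_Y}{\partial q_j}(\bm q^n)\Bigr\}\Bigr\}\qquad(j=0,\dots,4), \label{eq:ascent}
\end{align}
and they reach (T) for $\nu=0.1$ and $\nu=1$.
Our lemmas show that this always happens when $0<\theta<2$.
By Lemma~\ref{lem:sign}, each $r_k^n$ is nondecreasing in $n$.
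Let $\bm q^*$ be a limit point of the iterates.
If outcome $k$ is visited at $\bm q^*$, then $\partial s_Y/\partial r_k$ exceeds a fixed positive number at infinitely many iterates, so $r_k^n=1$ for all large $n$.
Thus $\bm q^*$ is a relay point.
By Lemma~\ref{lem:relay}, CC is visited at $\bm q^*$, and so is DC unless $p_0=p_1=1$.
Hence $\bm q^n$ satisfies (R) for all large $n$.
From then on, each step either raises $q_0$ by at least $\nu Km$ or sets it to $1$, so (T) is reached.

The payoff also rises strictly at every step taken from a point violating (T).
To see this, change the coordinates one at a time, beginning with $q_0$.
The increases of $q_1,\dots,q_4$ never lower $s_Y$, by Lemma~\ref{lem:sign}.
If $q_0$ moves, it raises $s_Y$ strictly, because $s_Y$ is affine in $q_0$.
If it does not move, the index $j$ in Theorem~\ref{thm:main}(b) is nonzero, and moving $q_j$ next raises $s_Y$ strictly.
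We have proved the following.

\begin{framed}
\begin{corollary}\label{cor:ascent}
Under the assumptions of Theorem~\ref{thm:main}(b), for every $\nu>0$ and every initial strategy, the iteration \eqref{eq:ascent} reaches {\rm(T)} in finitely many steps.
The iterates up to the first such time form an adapting path.
\end{corollary}
\end{framed}

Finally, the assumption $T+S>0$ cannot simply be dropped from part (b).
The next example is a discounted analogue of the traps found in \cite{MM}.
Let $(T,S)=(2,-3)$, $\delta=0.9$ and $\bm p=(0;1,\frac13,\frac89,0)$.
Equation~\eqref{eq:ZD} holds with $\kappa=0$, $\chi=2$ and $\phi=0.1$, and the maximal payoff is $s^*=5/9$.
At $\bm q=\bm 0$ we find $\bm w=(\frac{81}{7},\frac{90}{7},\frac{79}{7},10)^\top$, so $g(0)=w_4-w_3=-9/7$.
Now $p_0=p_4=0$, Eq.~\eqref{eq:grad} holds for either sign of $\theta$, and $\partial s_Y/\partial q_0=K(1-\delta)g(p_0)$.
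Hence $s_Y$ is nonincreasing in $q_0$ and $q_4$ near $\bm q=\bm 0$.
When $q_0=q_4=0$, the play stays at DD and $s_Y=0$.
Unconditional defection is therefore a non-strict local maximum with payoff $0<s^*$.

\section{Discussion}
Miyagawa, Mamiya and Ichinose showed that, for $0<T+S<2$, discounting does not prevent a pcZD player from leading an adaptive opponent to cooperation.
We have reproved their theorem, including its form for small steps, by an argument that separates the roles of the two inequalities.
The inequality $T+S<2$ makes every defection a loss, and thereby fixes the best response.
The inequality $T+S>0$ is used only in the two estimates of $F$, which exclude local traps.

The proof also explains the tables of \cite{MMI}.
The weights $\bm\mu$ encode the linear constraint on $\bm p$ in their Eq.~(19), and $F$ is, up to sign, their factor $\mathfrak d_\ell$.
The weak inequality in our Lemma~\ref{lem:sign} is their Lemma~2.
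Their list of cases in which a derivative vanishes is replaced by one criterion: the corresponding outcome is never visited.
Our contribution is this shorter route, in which $F$ comes directly from the Bellman equation and is bounded for all $\bm q$ at once.

Against a fixed $\bm p$, player $Y$ faces a Markov decision process.
For such processes, global optimality of stationary points \cite{AKLM} and finite termination of projected gradient ascent at any constant step size \cite{LLLWZ} are known when the initial distribution covers the states sufficiently.
Here some outcomes may never be visited, and the last example shows that the conclusions can then fail.
Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:ascent} thus depend on the structure of this particular game.

We have not treated errors in implementation or observation.
Nor do we reprove the undiscounted theorem of \cite{CZ}: at $\delta=1$ the matrix $I-\delta M$ is singular and our lower bounds on $F$ vanish, so that case needs an additional argument.

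\end{document}
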